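# Minimax rates and sharp smoothness thresholds for covariate-based intensity estimation under Lipschitz concentration of the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the intensity of a covariate-driven Poisson process observed on a window of volume $n$. Recent results for Gaussian and Besov-Laplace priors assume that the $d$ covariates are stationary, and that their spatial averages obey a sub-Gaussian inequality for Lipschitz test functions. We show that this assumption does not guarantee the usual nonparametric rates. We construct a single stationary ergodic field, with uniform marginal, that satisfies it but leaves large gaps in the covariate space at every window size. Over a ball of the Besov space $B^\beta_p$, $\beta>d/p$, no procedure then has $L^q$-error of smaller order than
$$n^{-\beta/(d+2)}\vee n^{-(\beta-d/p+d/q)/(2d+2)}.$$
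For covariate densities bounded above and away from zero, these rates and the classical ones together give the worst-case minimax rate, up to logarithms. Smoothness-matching rescaled Gaussian ($p=2$) and Besov-Laplace ($p=1$) priors attain it in $L^1$ and $L^2$ without logarithms. In particular, with one covariate, the $L^1$-rate $n^{-\beta/(2\beta+1)}$ over $B^\beta_1$, previously known for $\beta>2$, holds for $\beta>3/2$ and can fail for $1<\beta<3/2$.

## 1 Introduction

Point patterns are often recorded together with maps of explanatory variables, for example tree locations together with elevation and slope. The object of interest is the function $\rho$ that converts the local covariate value $Z(x)\in[0,1]^d$ into the local intensity $\rho(Z(x))$. From a single realisation, information accumulates as the window grows, but only about the covariate values that the window contains. Some assumption on the spatial dependence of $Z$ is therefore needed.

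Guan [G08] proved consistency of kernel estimators for ergodic covariates. Giordano, Kirichenko and Rousseau [GKR26] derived posterior contraction rates, notably for Gaussian covariates and Poisson tessellations. Other sampling schemes have been studied with neural network estimators, including mixing covariate processes [GMY25] and independent replicates [YT26].

Dolmeta and Giordano [DG26] reduced the requirements on $Z$ to stationarity, a bounded marginal density, and sub-Gaussian concentration of spatial averages of Lipschitz functions. They obtained the $L^1$-rate $n^{-\alpha/(2\alpha+d)}$ for two families of rescaled priors. The first consists of Gaussian priors on $C^1$ with reproducing kernel Hilbert space (RKHS) $H^\alpha$, which forces $\alpha>1+d/2$. The second consists of Besov-Laplace priors with $\alpha>1+d$. Their simulations led them to suggest that the latter result may persist at low regularity [DG26, Section 4.1]. They assess optimality against the classical rates, and we are not aware of a lower bound that reflects their assumption on $Z$.

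### 1.1 Main contributions

We determine the minimax exponent under this assumption, and from it the extent to which the results of [DG26] can be improved.

The obstruction comes from unobserved covariate values. Take $m$ cubes of side $h$ in the covariate space, and in each one move all the mass into a randomly chosen half. The integral of a fixed Lipschitz function changes by about $\sqrt m\,h^{d+1}$ at most. This is compatible with fluctuations of order $n^{-1/2}$ whenever
$$m\,h^{2d+2}\lesssim 1/n. \tag{1.1}$$
The extreme cases are $m\simeq h^{-d}$, giving $h\simeq n^{-1/(d+2)}$, and $m=1$, giving $h\simeq n^{-1/(2d+2)}$.

Our first result, Theorem 3.3, realises both extremes in one stationary ergodic field, for all $n$ and without logarithmic loss. Theorem 3.5 deduces lower bounds for all estimators and all priors, over $B^\beta_p$ with $\beta>d/p$ and in every $L^q$-loss. Theorem 3.6 matches them up to logarithms when the covariate density is bounded away from zero.

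We then return to the priors of [DG26] in Theorem 3.7. With no additional assumption on $Z$, their $L^1$-rates extend to $\alpha>\max(1,d/2)$ for Gaussian priors and truths in $H^\alpha$, and to $\alpha>\max(1+d/2,d)$ for Besov-Laplace priors and truths in $B^\alpha_1$. For $d=1$, neither threshold can be lowered. For $d\ge2$, they cover all regularities for which the priors are defined as laws on continuous functions. The loss cannot always be strengthened either. In every dimension there are values $\alpha>1+d$, hence within the range of [DG26], for which no procedure attains their Besov-Laplace rate in $L^2$ for our field.

Several ingredients have precedents. The field combines a multiplicative cascade [KP76] with nested periodic grids of the kind used for Toeplitz sequences [JK69]. Negative results under ergodicity alone are well known, e.g. [AN98]; here a sub-Gaussian inequality must also be preserved. Krieg and Sonnleitner [KS24] characterised noiseless recovery through the gaps in a point set, and our upper bound adapts their use of locally good cubes. The estimator in Theorem 3.6 is of Nemirovski's multiresolution type [N00]. One-sided comparisons between empirical and population norms are used in [M15, ZT22].

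Section 2 describes the model, Section 3 states the results and Section 4 discusses them. All proofs are in the Supplement.

## 2 The covariate-based intensity model

Let $d,D\in\mathbb N$, $I:=[0,1]^d$ and $\mathcal W_n:=[-n^{1/D}/2,n^{1/D}/2]^D$. Let $Z=(Z(x),\,x\in\mathbb R^D)$ be a jointly measurable random field with values in $I$. We observe its restriction $Z^{(n)}$ to $\mathcal W_n$, and a point process $N^{(n)}=\{X_i\}$ on $\mathcal W_n$ which, given $Z$, is Poisson with intensity $\rho(Z(x))$. We write $P^{(n)}_\rho$ and $\mathrm E^{(n)}_\rho$ for the law of the data and its expectation.

Throughout, $\rho=\eta\circ w$ with $w\in C(I)$. The link $\eta:\mathbb R\to(0,\infty)$ is fixed and continuously differentiable, with $\eta'>0$. It is thus bi-Lipschitz on bounded sets. The exponential, sigmoid and softplus links qualify.

The occupation measure of the covariates and the likelihood are
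$$\mu_n(A):=\frac1n\int_{\mathcal W_n}1_A(Z(x))\,dx,\qquad L^{(n)}(\rho)\propto\exp\Big(\sum_i\log\rho(Z(X_i))-n\int_I\rho\,d\mu_n\Big).$$
A prior $\Pi_n$ yields the posterior $d\Pi_n(\rho\mid N^{(n)},Z^{(n)})\propto L^{(n)}(\rho)\,d\Pi_n(\rho)$. As in [GvdV17, Chapter 8], the posterior *contracts at rate* $\delta_n$ in a norm $\|\cdot\|$ if, for every $M_n\to\infty$,
$$\mathrm E^{(n)}_{\rho_0}\,\Pi_n\big(\|\rho-\rho_0\|>M_n\delta_n\mid N^{(n)},Z^{(n)}\big)\to0.$$

## 3 Main results

### 3.1 Notation and function spaces

We write $\mu f=\int f\,d\mu$, $|Q|$ for the volume of a set and $\ell(Q)$ for the side of a cube. Unless indicated otherwise, $L^q$-norms refer to Lebesgue measure on $I$. For Lipschitz $f$, set $\|f\|_{W^{1,\infty}}:=\max(\|f\|_\infty,\max_i\|\partial_if\|_\infty)$. Constants implicit in $\lesssim$ and $\simeq$ do not depend on $n$.

Let $(\psi_l)_{l\ge1}$ be a sufficiently regular boundary-corrected Daubechies basis of $L^2(I)$, ordered by resolution level. For $f=\sum_lf_l\psi_l$ and $1\le p\le\infty$, set
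$$\|f\|_{B^\beta_p}:=\big\|(l^{\beta/d+1/2-1/p}f_l)_l\big\|_{\ell^p},\qquad H^\beta:=B^\beta_2,\qquad \mathcal F^\beta_p:=\{\eta\circ w:\|w\|_{B^\beta_p}\le1\}.$$
For non-integer $\beta$, $B^\beta_\infty$ is the Hölder space $C^\beta$; see [GN16, Chapter 4]. We always assume $s:=\beta-d/p>0$, so that $B^\beta_p\subset C(I)$. For $1\le q\le\infty$, define
$$\kappa_0:=\min\Big\{\frac{\beta}{2\beta+d},\frac{s+d/q}{2s+d}\Big\},\qquad \kappa_1:=\min\Big\{\frac{\beta}{d+2},\frac{s+d/q}{2d+2}\Big\},\qquad\kappa:=\kappa_0\wedge\kappa_1.\tag{3.1}$$
Here $\kappa_0$ is the classical minimax exponent [DJKP96], while $\kappa_1$ will account for the gaps. Lastly, let $\lambda_n:=\log n$ if $\beta=(d+2)(1/q-1/p)$, and $\lambda_n:=1$ otherwise.

### 3.2 Assumptions on the covariates and an extremal field

**Condition 3.1.** The field $Z$ is stationary, and the law $\nu$ of $Z(0)$ has a bounded density on $I$. With $\Delta_n:=\mu_n-\nu$, there is $K>0$ such that
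$$P(|\Delta_nf|>t)\le2e^{-Knt^2}\qquad\text{for all } n\in\mathbb N,\ t>0,\ \|f\|_{W^{1,\infty}}\le1.\tag{3.2}$$

This is [DG26, Condition 3.1] with the customary factor 2 inserted; see Remark 3.4. Some of our upper bounds also use the following.

**Condition 3.2.** The density of $\nu$ is bounded away from zero on $I$.

**Theorem 3.3.** *For all $d,D\in\mathbb N$, there is a stationary ergodic field $Z^*$, with uniform marginal on $I$, that satisfies Condition 3.1 and has the following property. For every $\delta>0$ there is $c>0$ such that, for each $n$, with probability at least $1-\delta$, the set $Z^*(\mathcal W_n)$ misses both*

*(a) a family of disjoint open cubes of side at least $cn^{-1/(d+2)}$ and total volume $2^{-d-1}$;*

*(b) an open cube of side at least $cn^{-1/(2d+2)}$.*

Like the tessellation covariates of [GKR26, DG26], the field is piecewise constant. In its construction, finer gaps persist over larger regions of space. Coarser gaps alternate in a balanced pattern, so that their effects on an average cancel except near the boundary of the window. This cancellation allows all scales to coexist in (3.2).

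**Remark 3.4 (The factor 2).** In [DG26], (3.2) is printed without the factor 2. In Appendix A.3 we give a stationary field, with uniform marginal, that satisfies the printed inequality and equals $Z^*$ on an independent event of probability $1/2$. Being a mixture, it is not ergodic, which their condition does not require. Theorem 3.5 holds for it, with "$=0$" in part (ii) replaced by "$\le1/2$". This still rules out posterior contraction.

### 3.3 Minimax rates

Estimators may be randomised, so that a draw from a posterior counts as one. They may also depend on the law of the covariates.

**Theorem 3.5.** *Let $Z=Z^*$, $1\le p,q\le\infty$ and $\beta>d/p$.*

*(i) There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat\rho_n}\ \sup_{\rho_0\in\mathcal F^\beta_p}P^{(n)}_{\rho_0}\big(\|\hat\rho_n-\rho_0\|_{L^q}\ge cn^{-\kappa}\big)\ge c.$$

*(ii) For any priors $\Pi_n$ and any $\delta_n=o(n^{-\kappa_1})$, there is a fixed $\rho_0=\eta\circ w_0\in\mathcal F^\beta_p$ such that*
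$$\liminf_{n\to\infty}\ \mathrm E^{(n)}_{\rho_0}\,\Pi_n\big(\|\rho-\rho_0\|_{L^q}\le\delta_n\mid N^{(n)},Z^{(n)}\big)=0.$$
*If $\kappa_1=\beta/(d+2)$, one can also take $w_0\in C^\beta\cap H^\beta$.*

For example, for Hölder truths with $\beta<1$, in any dimension, the $L^1$-rate cannot be faster than $n^{-\beta/(d+2)}$. This is polynomially slower than $n^{-\beta/(2\beta+d)}$. The next theorem shows that, under Condition 3.2, no field has a worse exponent than $Z^*$.

**Theorem 3.6.** *Let $Z$ satisfy Conditions 3.1 and 3.2, and let $1\le p,q\le\infty$ and $\beta>d/p$. There is an estimator $\hat\rho_n$, depending on $\beta$, $p$ and $\eta$ but not on the law of $Z$, such that, uniformly over $\rho_0\in\mathcal F^\beta_p$,*
$$\|\hat\rho_n-\rho_0\|_{L^q}=O_P\big(n^{-\kappa_0}\log^2n+n^{-\kappa_1}\lambda_n\big).$$

The worst-case minimax exponent under Conditions 3.1 and 3.2 is therefore
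$$\kappa=\min\Big\{\frac{\beta}{2\max(\beta,1)+d},\ \frac{s+d/q}{2\max(s,1+d/2)+d}\Big\}.$$
When $\kappa_1<\kappa_0$ and $\lambda_n=1$, the two theorems match up to constants.

### 3.4 Posterior contraction rates for Gaussian and Besov-Laplace priors

We treat the two families of [DG26] together, indexing them by $p\in\{1,2\}$ and taking $\alpha>d/p$.

- For $p=2$, let $W$ be a centred Gaussian random element of $C(I)$ whose RKHS equals $H^\alpha$, with equivalent norm. Differentiable paths are not required.
- For $p=1$, let $W=\sum_ll^{-(\alpha/d-1/2)}\zeta_l\psi_l$, where the $\zeta_l$ are independent with density $e^{-|t|}/2$.

In both cases, $\Pi_n$ is the law of $\eta\circ W_n$, where
$$W_n:=n^{-\frac{d}{p(2\alpha+d)}}\,W.\tag{3.3}$$

**Theorem 3.7.** *Let $p\in\{1,2\}$, $\alpha>d/p$ and $\rho_0=\eta\circ w_0$ with $w_0\in B^\alpha_p$. Let $\Pi_n$ be given by (3.3), and let $Z$ satisfy Condition 3.1.*

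*(i) Assume also that $\alpha>1$ if $p=2$, and that $\alpha>1+d/2$ if $p=1$. Then the posterior contracts in $L^1(\nu)$ at rate $n^{-\alpha/(2\alpha+d)}$.*

*(ii) Assume instead Condition 3.2. Then, for $q\in\{1,2\}$, the posterior contracts in $L^q$ at rate $n^{-\kappa}$, with $\kappa$ given by (3.1) for $\beta=\alpha$.*

By Theorem 3.5, the rates in (ii) are optimal in the worst case. Thus, under Conditions 3.1 and 3.2 and for $\beta>d/p$, the classical rate $n^{-\beta/(2\beta+d)}$ can be guaranteed exactly in the following ranges.

| Class | Loss | Range of the classical rate | Worst-case rate below it |
|---|---|---|---|
| $H^\beta$ | $L^1$ | $\beta\ge1$ | $n^{-\beta/(d+2)}$ |
| $H^\beta$ | $L^2$ | $\beta\ge1+d/2$ | $n^{-\beta/(2d+2)}$ |
| $B^\beta_1$ | $L^1$ | $\beta\ge1+d/2$ | $n^{-\beta/(2d+2)}$ |
| $B^\beta_1$ | $L^2$ | $\beta\ge\frac12\big(d+1+\sqrt{(d+1)^2+d^2}\big)$ | $n^{-(\beta-d/2)/(2d+2)}$ |

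Since $\beta>d/p$, the two $L^1$-thresholds are binding only for $d=1$. In that case, letting $\beta\downarrow1$ in the third row shows that the exponent over $B^1_1$, or over functions of bounded variation, cannot exceed $1/4$. Its classical value is $1/3$.

The two $L^2$-thresholds are binding in every dimension. The last one exceeds $1+d$, so the $L^2$-analogue of [DG26, Theorem 3.5] is false.

## 4 Discussion

Our upper bounds use (3.2) only through the variance bound $\mathrm E(\Delta_nf)^2\lesssim\|f\|^2_{W^{1,\infty}}/n$, whereas $Z^*$ satisfies the full sub-Gaussian inequality. Under Condition 3.2, exponential concentration therefore does not improve the worst-case exponent.

The lower bounds describe what Condition 3.1 can guarantee. They do not assert slow rates for the Gaussian and tessellation covariates of [GKR26, DG26], which have additional structure. We do not know whether a field with smooth paths can be as unfavourable as $Z^*$.

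Our procedures are not adaptive, and we have not optimised the logarithms in Theorem 3.6. Theorem 3.7 involves an arbitrarily slowly diverging factor $M_n$, where [DG26] has a large constant. For $d=1$, the upper bounds at and below the $L^1$-thresholds are proved only under Condition 3.2.

# Supplementary Material

## A The extremal covariate field

### A.1 Construction

**Cells in space.** For $j\ge0$, set $R_j:=2^{(d+2)j}$ and $T_j:=R_j^D$. Let $\theta_0$ be uniform on $[0,1)^D$, and let $\theta_{j+1}:=\theta_j+R_jU_j$, where the $U_j$ are independent and uniform on $\{0,\dots,2^{d+2}-1\}^D$. The *$j$-cells* are the cubes $\theta_j+R_j(i+[0,1)^D)$, $i\in\mathbb Z^D$, each of volume $T_j$. These partitions are nested. Their joint law is translation invariant, because $\theta_j$ is uniform on $[0,R_j)^D$ and the $j$-cells determine all smaller cells.

Cut each $(j+1)$-cell in half along the first coordinate. Let $\chi_j$ equal $1$ on the lower half and $-1$ on the upper half. Then $\chi_j$ is constant on $j$-cells.

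**Cubes in the covariate space.** Set
$$a_j:=\tfrac12T_j^{-1/(d+2)}=2^{-1-Dj},\qquad b_j:=\tfrac18T_j^{-1/(2d+2)}\le\tfrac18\,2^{-j/2}.$$
Since $\sum_jb_j<1/2$, we can fix disjoint cubes $A_j^*\subset I\cap\{z_1\ge1/2\}$ of side $b_j$. Let $\mathcal A_j$ consist of $A_j^*$ and the half-open dyadic cubes of side $a_j$ that tile $[0,1/2)^d$. Then
$$\sum_{A\in\mathcal A_j}\ell(A)^{2d+2}\le a_j^{d+2}+b_j^{2d+2}\le1/T_j.\tag{A.1}$$

Cut each $A$ into halves $A^+$ and $A^-$ along the first coordinate, and put $e_A:=1_{A^+}-1_{A^-}$. If $i<j$, a cube of $\mathcal A_j$ that meets a cube of $\mathcal A_i$ lies in one of its halves. Since the two halves are translates of each other,
$$\Big|\int fe_A\Big|\le\ell(A)^{d+1}\qquad\text{whenever }\|f\|_{W^{1,\infty}}\le1.\tag{A.2}$$

**The cascade.** Attach an independent fair sign $\sigma_{A,B}$ to every pair of a cube $A\in\mathcal A_j$ and a $(j+1)$-cell $B$. We call these the signs of level $j$. For $x\in B$, put $\xi_A(x):=\sigma_{A,B}\chi_j(x)$. Define
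$$\pi_0:=1,\qquad\pi_{j+1}(x,z):=\pi_j(x,z)\Big(1+\sum_{A\in\mathcal A_j}\xi_A(x)e_A(z)\Big).\tag{A.3}$$
The last factor takes values in $\{0,1,2\}$. The function $\pi_j(x,\cdot)$ is constant on each $A\in\mathcal A_j$, with a value that we denote by $\pi_j(x,A)$. By induction, each $\pi_j(x,\cdot)$ is therefore a probability density on $I$.

For $\|f\|_{W^{1,\infty}}\le1$, (A.2) gives
$$\Big|\int f(z)(\pi_{j+1}-\pi_j)(x,z)\,dz\Big|\le\sum_{A\in\mathcal A_j}\pi_j(x,A)\,\ell(A)^{d+1}\le a_j\vee b_j.\tag{A.4}$$
This is summable, so $\pi_j(x,z)\,dz$ converges weakly to a probability measure $P_x$ on $I$. The limit depends on $x$ only through its $0$-cell.

Given the cells and signs, draw one value from $P_x$ for each $0$-cell, independently, using a uniform variable attached to that cell. Let $Z^*$ take this value throughout the cell.

### A.2 Proof of Theorem 3.3

**Stationarity and ergodicity.** The construction commutes with translations, so $Z^*$ is stationary. The signs are centred, so $\mathrm E\pi_j(x,z)=1$ and the marginal is uniform.

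Consider a bounded functional $F$ that depends only on the cells of level at most $k$, and on the variables attached to those among them that meet a fixed ball. Such functionals are dense in $L^2$ of the underlying probability space. Given the cells, sufficiently distant translates of $F$ are independent. The conditional mean of the translate by $x$ is a periodic function of $\theta_k-x$, with average $\mathrm EF$. Hence the spatial averages of the translates converge to $\mathrm EF$ in $L^2$. This proves ergodicity.

**Balance.** We claim that
$$\int_C\pi_j(x,z)\,dx=T_j\qquad\text{for every $j$-cell $C$ and every }z\in I.\tag{A.5}$$
This is clear for $j=0$. Suppose it holds at level $j$, and let $B$ be a $(j+1)$-cell. Half of the $j$-cells in $B$ have $\chi_j=1$ and half have $\chi_j=-1$, so
$$\int_B\chi_j(x)\pi_j(x,z)\,dx=0.\tag{A.6}$$
The signs $\sigma_{A,B}$ do not vary over $B$. Integrating (A.3) over $B$ thus gives (A.5) at level $j+1$.

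**Concentration.** Let $\|f\|_{W^{1,\infty}}\le1$. By (A.3) and (A.4), $n\Delta_nf=Y+\sum_{j\ge0}Y_j$, with uniform convergence, where
$$Y:=\int_{\mathcal W_n}\big(f(Z^*(x))-P_xf\big)dx,\qquad Y_j:=\sum_{A\in\mathcal A_j}\sum_B\sigma_{A,B}\,u_{A,B}\int fe_A,$$
$$u_{A,B}:=\int_{\mathcal W_n\cap B}\chi_j(x)\pi_j(x,A)\,dx,$$
and $B$ ranges over the $(j+1)$-cells. The numbers $u_{A,B}$ depend only on the cells and on the signs of levels below $j$. Given these, $Y_j$ is a Rademacher sum with variance
$$V_j:=\sum_{A,B}u_{A,B}^2\Big(\int fe_A\Big)^2.$$
We bound $V_j$ deterministically. Let $J=J(n)$ be the least index with $T_J\ge n$, so that $T_J\le T_1n$.

Let $j<J$. By (A.6), $u_{A,B}=0$ unless $B$ meets both $\mathcal W_n$ and its complement. There are $O((n/T_j)^{1-1/D})$ such cells. For each of them, (A.5) gives $|u_{A,B}|\le T_{j+1}$. By (A.1) and (A.2),
$$V_j\lesssim(n/T_j)^{1-1/D}\,T_{j+1}^2/T_j\lesssim n\,(T_j/n)^{1/D}.$$

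Let $j\ge J$. The window is covered by $2^D$ cells of level $J$, and $\pi_j\le2^{j-J}\pi_J$. Hence (A.5) gives $\sum_B|u_{A,B}|\le2^{j-J+D}T_J$. As $T_{j+1}/T_j\ge8$,
$$V_j\le4^{j-J+D}\,T_J^2/T_j\lesssim n\,2^{-(j-J)}.$$

These bounds sum to $O(n)$. Moreover, given all cells and signs, $Y$ is a sum of independent centred terms, one for each $0$-cell $C$, with range of length at most $2|C\cap\mathcal W_n|$. Since $\sum_C|C\cap\mathcal W_n|^2\le n$, Hoeffding's lemma bounds the conditional expectation of $e^{\tau Y}$ by $e^{\tau^2n/2}$.

Conditioning successively on the levels and using bounded convergence, we obtain $\mathrm Ee^{\tau n\Delta_nf}\le e^{C\tau^2n}$ for all $\tau\in\mathbb R$. Chernoff's bound yields (3.2).

**Gaps.** Let $\Omega_{n,j}$ be the event that $\mathcal W_n$ lies in a single $j$-cell. Then
$$P(\Omega_{n,j}^c)\le D(n/T_j)^{1/D}.\tag{A.7}$$
On $\Omega_{n,j}$, each $\xi_A$, $A\in\mathcal A_j$, is constant over the window. There is then a half of $A$ on which $\pi_i(x,\cdot)$ vanishes for all $i>j$ and all $x\in\mathcal W_n$. We call it the *hidden half*. By weak convergence, its interior has $P_x$-measure zero, so almost surely $Z^*(\mathcal W_n)$ misses it.

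Take $j=J(n)+k$, with $k$ so large that $D2^{-k}\le\delta$. Each hidden half splits into cubes of side $\ell(A)/2$, which gives (a) and (b). ∎

### A.3 Removing the factor 2

Let $G:\mathbb R\to I$ be a $1$-periodic Borel map carrying the uniform law on $[0,1)$ to the uniform law on $I$. With $U$ uniform on $[0,1)$, the field $Z'(x):=G(x_1+\dots+x_D+U)$ is stationary and has uniform marginal.

For $\|f\|_\infty\le1$, the function $g:=f\circ G-\int f$ is periodic, centred and bounded by $2$. For this field, $n\Delta_nf=H(U)$, where
$$H(u):=\int_{\mathcal W_n}g(x_1+\dots+x_D+u)\,dx.$$
Removing whole periods in each coordinate reduces the domain of integration to a cube of side less than one. So $H$ is $4$-Lipschitz. It is also periodic and centred, and hence has a zero. For $0<t\le2$, it follows that
$$P(|\Delta_nf|>t)\le(1-nt/2)_+\le e^{-nt^2/4}.$$
For $t>2$, the probability is zero.

Now choose between $Z^*$ and $Z'$ by an independent fair coin. With $v=nt^2$, the tail probability in (3.2) is at most $\frac12e^{-v/4}+\frac12\min(1,2e^{-Kv})$. On any bounded interval this is at most $1-cv$ for some $c>0$, and it decays exponentially at infinity. It is therefore at most $e^{-K'v}$ for all $v\ge0$, for some $K'>0$.

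Finally, Theorem 3.5 applies conditionally on the coin selecting $Z^*$. This proves Remark 3.4.

## B Proof of Theorem 3.5

**Hiding one level.** Fix $j$. If $\kappa_1=\beta/(d+2)$, let $\mathcal C_j:=\mathcal A_j\setminus\{A_j^*\}$. Otherwise, let $\mathcal C_j:=\{A_j^*\}$. Write $\ell$ for the common side of these cubes and $v$ for their total volume. In both cases,
$$\ell^\beta v^{1/q-1/p}\simeq T_j^{-\kappa_1}.\tag{B.1}$$

In the interior of each half $A^\pm$, $A\in\mathcal C_j$, place a rescaled copy $\varphi_{A,\pm}$ of a fixed smooth bump, equal to $1$ on a core cube of side $\ell/4$. With independent $\omega_{A,\pm}$, uniform on $[-1,1]$, set
$$w^{(j)}:=a\sum_{A\in\mathcal C_j,\,\pm}\omega_{A,\pm}\varphi_{A,\pm},\qquad a:=c_0\ell^\beta v^{-1/p}.$$
For integers $k\ge0$, we have $\|w^{(j)}\|_{W^{k,p}}\lesssim a\ell^{-k}v^{1/p}$. For $k>\beta$, the interpolation inequality $\|f\|_{B^\beta_p}\lesssim\|f\|_{L^p}^{1-\beta/k}\|f\|_{W^{k,p}}^{\beta/k}$ then gives $\|w^{(j)}\|_{B^\beta_p}\le1$, for $c_0$ small and independent of $j$. With the first choice of $\mathcal C_j$ we have $v=2^{-d}$, so the $C^\beta$- and $H^\beta$-norms are uniformly bounded as well.

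Let $\|u\|_{B^\beta_p}\le1$ and $\gamma,t\in(0,1]$, and generate the data from $\rho=\eta\circ(u+\gamma w^{(j)})$. We claim that every estimator satisfies
$$P\big(\|\hat\rho_n-\rho\|_{L^q}\le c_1t\gamma T_j^{-\kappa_1}\big)\le2t+D(n/T_j)^{1/D},\tag{B.2}$$
where $P$ also averages over $\omega$, and $c_1>0$ does not depend on $n,j,u,\gamma,t$.

To see this, condition on all the variables defining $Z^*$, and work on $\Omega_{n,j}$. The intensity on the window does not involve the coefficients of the hidden halves. These therefore remain independent and uniform after conditioning further on the other coefficients and on $\hat\rho_n$. We may assume that $\hat\rho_n\in L^q$.

The average of $\rho$ over a hidden core is a function of the corresponding coefficient, with derivative at least $c\gamma a$. It thus lies within $ct\gamma a$ of the average of $\hat\rho_n$ with conditional probability at most $t$. By Markov's inequality, this happens for more than half of the hidden cores with probability at most $2t$. Otherwise, Jensen's inequality gives $\|\hat\rho_n-\rho\|_{L^q}\gtrsim t\gamma av^{1/q}$. Combining this with (B.1) and (A.7) proves (B.2).

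**Part (i).** In (B.2), take $u=0$, $\gamma=1$, $t=1/8$ and $j=J(n)+k$, with $k$ fixed and $D2^{-k}\le1/4$. This gives the lower bound $n^{-\kappa_1}$.

The bound $n^{-\kappa_0}$ follows from the standard constructions. For uniformly bounded $w,w'$, with $\rho=\eta\circ w$ and $\rho'=\eta\circ w'$, stationarity gives
$$\mathrm{KL}\big(P^{(n)}_\rho,P^{(n)}_{\rho'}\big)=n\int\Big(\rho\log\frac\rho{\rho'}-\rho+\rho'\Big)d\nu\lesssim n\|w-w'\|_{L^2}^2.$$

First take $\ell^{-d}$ disjoint bumps of width $\ell\simeq n^{-1/(2\beta+d)}$ and height $c\ell^\beta$. The Varshamov-Gilbert lemma provides $e^{c'\ell^{-d}}$ sums of these bumps, with pairwise $L^1$-distances $\gtrsim c\ell^\beta$ and divergences $\lesssim c^2\ell^{-d}$. For small $c$, Fano's inequality gives the lower bound $n^{-\beta/(2\beta+d)}$.

Next compare $w=0$ with one bump of width $\ell=n^{-1/(2s+d)}$ and height $c\ell^s$. The divergence is bounded, so the two-point method gives the lower bound $\ell^{s+d/q}$. See [T09, Chapter 2] for both methods.

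**Part (ii).** Let $\hat\rho_n$ be a draw from the posterior. We have $T_{J(n)+k}\le T_1^{k+1}n$ and $\delta_n=o(n^{-\kappa_1})$. We can therefore choose $n_k\uparrow\infty$ such that the indices $j_k:=J(n_k)+k$ satisfy
$$\delta_{n_k}\le c_14^{-k}T_{j_k}^{-\kappa_1}.$$

Let $w_0:=\sum_{k\ge1}2^{-k}w^{(j_k)}$, with independent summands. Every realisation has the required regularity. Condition on all summands but the $k$-th, and apply (B.2) with $t=\gamma=2^{-k}$. Averaged over $w_0$, the probability that $\|\hat\rho_{n_k}-\rho_0\|_{L^q}\le\delta_{n_k}$ is then at most $(2+D)2^{-k}$.

These bounds are summable. Hence, for almost every fixed $w_0$, the probabilities tend to zero along $(n_k)$. ∎

## C General comparison results and proofs of Theorems 3.6 and 3.7

The upper bounds rest on two comparisons between population norms and their empirical counterparts. Both use Lemma C.3 below, which is the only place where (3.2) enters.

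Fix a degree $m\ge0$. For a box $Q$, let $E_Q(f)$ be the sup-norm distance on $Q$ between $f$ and the polynomials of degree at most $m$. Let $\operatorname{osc}_Qf:=\sup_Qf-\inf_Qf$. Dyadic cubes of level $j$ have side $2^{-j}$, with faces assigned so that they partition $I$.

By equivalence of norms, such polynomials satisfy $\|\nabla P\|_{L^\infty(Q)}\lesssim\|P\|_{L^\infty(Q)}/\ell(Q)$ on cubes. Hence there is $k=k(m,d)$ such that $|P|\ge\frac12\|P\|_{L^\infty(Q)}$ on some dyadic subcube $Q'$ lying $k$ levels below $Q$. Applying this to a best approximation of $f\in C(I)$ gives
$$\|f\|_{L^\infty(Q)}\le2\inf_{Q'}|f|+3E_Q(f)\qquad\text{for some such }Q'.\tag{C.1}$$

Under Condition 3.2, choose $c_*>0$ so that the density of $\nu$ is at least $2^{d+1}c_*$. Call a dyadic cube $Q$ *light* if $\mu_n(Q)<c_*|Q|$. Call it *good* if none of its subcubes $k$ levels below is light.

Let $J_1:=\lfloor\log_2n/(d+2)\rfloor$. Grow a tree $\mathcal T_n$ from $I$ by splitting a cube of level less than $J_1$ whenever all its children are good. Its leaves partition $I$. Define the seminorm
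$$\mathcal E_n(f):=\Big\|\sum_{Q\text{ leaf}}E_Q(f)1_Q\Big\|_{L^q}\le\|f\|_\infty.$$

**Proposition C.1.** *Assume Conditions 3.1 and 3.2. With probability $1-O(1/n)$, every cube of $\mathcal T_n$ is good. In that case, for $q<\infty$ and all $f\in C(I)$,*
$$\|f\|_{L^q}\lesssim\|f\|_{L^q(\mu_n)}+\mathcal E_n(f).\tag{C.2}$$
*Further, for $1\le p,q\le\infty$ and $d/p<\beta<m+1$,*
$$\sup\{\mathcal E_n(f):\|f\|_{B^\beta_p}\le1\}=O_P(n^{-\kappa_1}\lambda_n).\tag{C.3}$$

*Proof.* For each cube $Q$ of level $j$, take $0\le\varphi_Q\le1_Q$, equal to $1$ on the concentric cube of half the side, with $\|\varphi_Q\|_{W^{1,\infty}}\lesssim2^j$. If $Q$ is light, then $\Delta_n\varphi_Q\le-c_*2^{-jd}$. Lemma C.3 and Chebyshev's inequality give the converse to (1.1):
$$\mathrm E\,\#\{\text{light cubes of level }j\}\lesssim2^{j(2d+2)}/n.\tag{C.4}$$
In particular, $I$ is good with probability $1-O(1/n)$, and then so is every cube of $\mathcal T_n$. For a good leaf $Q$, the cube $Q'$ in (C.1) satisfies $|Q|\inf_{Q'}|f|^q\lesssim\int_Q|f|^qd\mu_n$. Summing over the leaves gives (C.2).

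Let $\Lambda_j$ be the number of leaves of level $j$. For $j<J_1$, each of them contains a light cube of level $j+1+k$. By (C.4),
$$\mathrm E\Lambda_j\lesssim2^{j(2d+2)}/n.$$
This also holds for $j=J_1$, because $\Lambda_{J_1}\le2^{J_1d}$ and $2^{J_1(d+2)}\simeq n$. Put $\vartheta:=(1/q-1/p)_+$. For $\|f\|_{B^\beta_p}\le1$, Lemma C.4(a) and Hölder's inequality give
$$\mathcal E_n(f)\lesssim\sum_{j:\,\Lambda_j\ge1}2^{-j(s+d/q)}\Lambda_j^\vartheta.$$

Let $J_0:=\log_2n/(2d+2)$ and $u>0$. With probability $1-O(2^{-u})$, there is no leaf of level at most $J_0-u$. By Jensen's inequality, the remaining terms have expectation at most a multiple of
$$\sum_{J_0-u<j\le J_1}2^{-j(s+d/q)}\big(2^{j(2d+2)}/n\big)^\vartheta.$$
This is a geometric sum. For fixed $u$, its first term is of order $n^{-(s+d/q)/(2d+2)}$. If $\vartheta=0$, the terms decrease. If $\vartheta>0$, the last term is of order $n^{-\beta/(d+2)}$, and the ratio equals one only when $\beta=(d+2)\vartheta$. Markov's inequality now yields (C.3). ∎

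The second comparison needs no lower bound on the density. Let $\Gamma_j:=2^{-j}\mathbb Z^d\cap I$. For $y\in\Gamma_j$, let $Q(j,y):=\{z\in I:|z-y|_\infty\le4\cdot2^{-j}\}$.

**Proposition C.2.** *Assume Condition 3.1. Let $\alpha,R>0$, $2<r<\infty$, $h:=n^{-1/(2\alpha+d)}$ and $2^{-J}\simeq h$. Let $\mathcal G_n$ be the set of $f\in C(I)$ such that $\|f\|_\infty\le R$ and*
$$\sum_{y\in\Gamma_J}E_{Q(J,y)}(f)\le Rh^{\alpha-d},\qquad\big\|(\operatorname{osc}_{Q(j,y)}f)_{y\in\Gamma_j}\big\|_{\ell^r}\le R2^{-j(1-d/r)},\quad0\le j\le J.\tag{C.5}$$
*Then $\sup_{f\in\mathcal G_n}(\nu|f|-3\mu_n|f|)_+=O_P(h^\alpha)$.*

*Proof.* Let $\phi_{j,y}$, $y\in\Gamma_j$, be the multilinear hat functions. They form a partition of unity on $I$. By Lemma C.3,
$$S_j:=\|(\Delta_n\phi_{j,y})_y\|_{\ell^2}\qquad\text{satisfies}\qquad\mathrm ES_j\lesssim2^jn^{-1/2}.$$
By (C.5) and Hölder's inequality, the oscillations at level $j$ have $\ell^2$-norm $\lesssim2^{-j(1-d/2)}$. Note also that $h^\alpha\simeq2^{Jd/2}n^{-1/2}$.

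*Step 1: a piecewise multilinear minorant of $|f|$.* Let $c_{j,y}$ be the minimum of $|f|$ on the support of $\phi_{j,y}$, and set $g_j:=\sum_yc_{j,y}\phi_{j,y}$. The difference $g_j-g_{j-1}$ is a combination of the $\phi_{j,y}$. Its coefficients are its values at the points $y$, which are bounded in modulus by $\operatorname{osc}_{Q(j,y)}f$. By the Cauchy-Schwarz inequality,
$$|\Delta_ng_J|\lesssim\sum_{j=0}^JS_j2^{-j(1-d/2)}=O_P(h^\alpha).\tag{C.6}$$

From now on we work at level $J$ and drop this index. Let $Q_y$ be the support of $\phi_y$. Let $f_y:=f-f(z_y)$, where $z_y$ minimises $|f|$ on $Q_y$. On $Q_y$, the function $f$ either vanishes somewhere or has constant sign, so $|f|=c_y+|f_y|$ there. Thus
$$|f|=g_J+\sum_y|f_y|\phi_y.\tag{C.7}$$

*Step 2: local comparison for polynomials.* Define
$$\tau_y:=\sup\big\{\nu(|P|\phi_y)-3\mu_n(|P|\phi_y):\deg P\le m,\ \|P\|_{L^\infty(Q_y)}\le1\big\}\ge0.$$
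For $t>0$, consider the norm $\|P\|_\nu:=\nu(|P|\phi_y)+t\|P\|_{L^\infty(Q_y)}$, and the norm $\|P\|_\mu$ defined in the same way from $\mu_n$. Take a deterministic $1/4$-net of the unit sphere of $\|\cdot\|_\nu$. Its size can be bounded in terms of $m$ and $d$ alone, and each of its elements satisfies $\||P|\phi_y\|_{W^{1,\infty}}\lesssim2^J/t$.

Suppose that $|\Delta_n(|P|\phi_y)|\le1/4$ on the net. The supremum $S$ of $\|\cdot\|_\mu$ over the sphere then satisfies $S\le5/4+S/4$, so $S\le5/3$. The infimum is at least $3/4-S/4\ge1/3$. Hence $\|\cdot\|_\nu\le3\|\cdot\|_\mu$, which implies $\tau_y\le2t$.

Applying Lemma C.3 to all the nets together, we obtain
$$\sum_yP(\tau_y>2t)\lesssim\min\{2^{Jd},\,4^J/(nt^2)\}.$$
Let $r'<2$ be conjugate to $r$. Integrating this bound gives $\mathrm E\sum_y\tau_y^{r'}\lesssim2^{Jd}(2^{J(1-d/2)}n^{-1/2})^{r'}$. Therefore
$$\sum_y\tau_y\operatorname{osc}_{Q_y}f\le\|\tau\|_{\ell^{r'}}\,R2^{-J(1-d/r)}=O_P(h^\alpha).\tag{C.8}$$

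*Step 3: conclusion.* A best polynomial approximation of $f_y$ on $Q_y$ has error $E_{Q_y}(f)\le\operatorname{osc}_{Q_y}f$, and sup-norm at most $2\operatorname{osc}_{Q_y}f$. Hence
$$\nu(|f_y|\phi_y)\le3\mu_n(|f_y|\phi_y)+2\tau_y\operatorname{osc}_{Q_y}f+E_{Q_y}(f)\,(4\nu\phi_y+3\Delta_n\phi_y).$$
Since $\nu\phi_y\lesssim h^d$, the last terms sum to at most a multiple of $h^\alpha+S_J2^{-J(1-d/2)}$, which is $O_P(h^\alpha)$. Summing over $y$ and using (C.6)–(C.8) finishes the proof, as none of the random bounds depends on $f$. ∎

**Lemma C.3.** *Assume Condition 3.1. Let $(f_i)$ be finitely many functions with $\|f_i\|_{W^{1,\infty}}\le L$, such that each point lies in at most $b$ of their supports. Then $\sum_i\mathrm E(\Delta_nf_i)^2\le2b^2L^2/(Kn)$.*

*Proof.* Integrating (3.2) gives $\mathrm E(\Delta_nf)^2\le2\|f\|_{W^{1,\infty}}^2/(Kn)$. Apply this to $f=\sum_i\epsilon_if_i$, whose norm is at most $bL$, and average over independent fair signs $\epsilon_i$. ∎

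**Lemma C.4.** *Let $\|f\|_{B^\beta_p}\le1$ and $s=\beta-d/p>0$. Let $Q$ range over the dyadic cubes of level $j$, or over the boxes $Q(j,y)$.*

*(a) If $m+1>\beta$, then $\|(E_Q(f))_Q\|_{\ell^p}\lesssim2^{-js}$.*

*(b) If $r\ge p$ and $s+d/r>1$, then $\|(\operatorname{osc}_Qf)_Q\|_{\ell^r}\lesssim2^{-j(1-d/r)}$.*

*Proof.* Normalise the wavelets in sup-norm. For $r\ge p$, the coefficients of $f$ at level $i$ then have $\ell^r$-norm $\lesssim2^{-is}$.

If $i>j$, each wavelet meets $O(1)$ boxes, and the wavelets of one level have bounded overlap. So level $i$ contributes $\lesssim2^{-is}$ to $\|(E_Q(f))_Q\|_{\ell^r}$.

If $i\le j$, each box meets $O(1)$ wavelets and each wavelet meets $O(2^{(j-i)d})$ boxes. By Taylor's theorem, level $i$ contributes $\lesssim2^{-(j-i)(m+1-d/r)}2^{-is}$.

Summing over $i$ with $r=p$ gives (a). Summing with $m=0$, for which $\operatorname{osc}_Qf=2E_Q(f)$, gives (b). ∎

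### C.1 Proof of Theorem 3.6

Take $m+1>\beta$. Given $Z$, the count $N(Q):=\#\{i:Z(X_i)\in Q\}$ is Poisson with mean $n\int_Q\rho_0\,d\mu_n$. Fix a countable sup-norm dense subset of $\mathcal F^\beta_p$. Let $\hat\rho_n=\eta\circ\hat w$ be its first element satisfying
$$\Big|N(Q)-n\int_Q\hat\rho_n\,d\mu_n\Big|\le C\big(\sqrt{n\mu_n(Q)\log n}+\log n\big)\tag{C.9}$$
for all dyadic $Q$ with $|Q|\ge1/n$. If there is none, let $\hat w=0$.

There are at most $2n$ such cubes. For large $C$, Bernstein's inequality shows that $\rho_0$ satisfies (C.9) with constant $C/2$, with probability $1-O(1/n)$ uniformly over $\mathcal F^\beta_p$. Some element of the dense subset then satisfies (C.9). We work on this event, intersected with the event that all cubes of $\mathcal T_n$ are good.

Put $f:=\hat w-w_0$, $\bar n:=n/\log n$ and $t_j:=(2^{jd}/\bar n)^{1/2}$. Let $Q\in\mathcal T_n$ have level $j$, and let $Q'$ be as in (C.1). For large $n$, we have $|Q'|\ge1/n$ and $t_j\le1$. As $Q'$ is not light, (C.9) shows that the $\mu_n$-average of $\hat\rho_n-\rho_0$ over $Q'$ is $O(t_j)$. By continuity and connectedness, $\inf_{Q'}|f|\lesssim t_j$. Therefore
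$$\|f\|_{L^\infty(Q)}\lesssim t_j+E_Q(f).$$

Prune $\mathcal T_n$ by stopping each branch at the first cube with $E_Q(f)\le t_j$. The leaves reached without stopping contribute $\lesssim\mathcal E_n(f)$ to $\|f\|_{L^q}$. By (C.3), this is $O_P(n^{-\kappa_1}\lambda_n)$.

On a stopped cube of level $j$, we have $|f|\lesssim t_j$. If $j\ge1$, its parent has approximation error larger than $t_{j-1}$. By Lemma C.4(a), this requires $2^j\lesssim\bar n^{1/(2s+d)}$. We distinguish two ranges.

- Levels with $2^j\lesssim\bar n^{1/(2\beta+d)}$ each contribute $\lesssim t_j\lesssim\bar n^{-\beta/(2\beta+d)}$. For $p=\infty$, this covers all possible levels.
- For $p<\infty$ and the remaining levels, Lemma C.4(a) bounds the number of stopped cubes by a multiple of $(2^{-js}/t_j)^p$. Level $j$ thus contributes $\lesssim t_j(2^{-j\beta}/t_j)^{p/q}$. This is geometric in $j$, with values of order $\bar n^{-\beta/(2\beta+d)}$ and $\bar n^{-(s+d/q)/(2s+d)}$ at the two ends of the range.

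There are $O(\log n)$ levels, so the stopped cubes contribute $\lesssim\bar n^{-\kappa_0}\log n\lesssim n^{-\kappa_0}\log^2n$. Since $|\hat\rho_n-\rho_0|\lesssim|f|$, the proof is complete. ∎

### C.2 Proof of Theorem 3.7

Put $h:=n^{-1/(2\alpha+d)}$, $\varepsilon_n:=h^\alpha$ and $s:=\alpha-d/p$. Then $n\varepsilon_n^2=h^{-d}$ and $W_n=h^{d/p}W$. Take $m+1>\alpha$, and write $\mathbb B(X)$ for the closed unit ball of a space $X$. The first three steps follow the usual testing approach, as in [GvdV17, ADH21, GKR26].

We use the following entropy bound [ET96, Section 3.3]: for $\beta>d/p$,
$$\log\mathcal N\big(t;\mathbb B(B^\beta_p),\|\cdot\|_\infty\big)\lesssim t^{-d/\beta},\qquad0<t\le1.\tag{C.10}$$

*Step 1: prior mass.* We first show that $-\log P(\|W\|_\infty\le t)\lesssim t^{-d/s}$ for $0<t\le1$.

For a Gaussian measure, an entropy bound $O(t^{-a})$, $a<2$, for the unit ball of its RKHS implies the small ball bound $O(t^{-2a/(2-a)})$ [LL99, Theorem 1.2]. With $a=d/\alpha$, this settles the case $p=2$.

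For $p=1$, we have $\|W\|_\infty\lesssim\sum_j2^{-js}\max_{l\text{ in level }j}|\zeta_l|$. Thus $\|W\|_\infty\lesssim2^{-is}$ provided that $|\zeta_l|\le2^{(j-i)s-|j-i|s/2}$ throughout each level $j$. Minus the logarithm of the probability of this event is at most a multiple of
$$\sum_{j\le i}2^{jd}(1+i-j)+\sum_{j>i}2^{jd}\exp\big(-2^{(j-i)s/2}\big)\lesssim2^{id}.$$
Choosing $2^{-is}$ to be a small multiple of $t$ gives the claim.

Shifting a centred ball by $u$ multiplies its probability under the law of $W$ by at least $\exp(-C\|u\|^p_{B^\alpha_p})$. For $p=2$, this is [GN16, Corollary 2.6.18]. For $p=1$, it follows from the ratio of the Laplace densities. Taking $t=h^s$ and $u=h^{-d/p}w_0$, we obtain
$$P(\|W_n\|_\infty\le\varepsilon_n)\wedge P(\|W_n-w_0\|_\infty\le\varepsilon_n)\ge e^{-Cn\varepsilon_n^2}.\tag{C.11}$$

*Step 2: sieves.* For $p=2$, Borell's inequality [GN16, Section 2.6] states that
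$$P(W\in A+t\,\mathbb B(\mathcal H))\ge\Phi\big(\Phi^{-1}(P(W\in A))+t\big),$$
where $\mathcal H$ is the RKHS and $\Phi$ is the standard normal distribution function. For $p=1$, Talagrand's inequality for the product exponential measure ([T91]; see also [ADH21]) gives, for a numerical constant $c>0$,
$$P\big(W\notin A+\sqrt t\,\mathbb B(H^{\alpha-d/2})+t\,\mathbb B(B^\alpha_1)\big)\le e^{-ct}/P(W\in A).$$

Apply these with $A=h^s\mathbb B(C(I))$. By (C.11), for every $L>0$ there is $R$ such that $P(W_n\notin\mathcal U_n)\le e^{-Ln\varepsilon_n^2}$, where
$$\mathcal U_n:=\varepsilon_n\mathbb B(C(I))+R\,\mathbb B(B^\alpha_p)+Rh^{d/2}\,\mathbb B(H^{\alpha-d/2}).\tag{C.12}$$
The last summand is omitted when $p=2$. The sets $\mathcal U_n$ are uniformly bounded in sup-norm. By (C.10), applied to each Besov ball, their sup-norm entropy at radius $3\varepsilon_n$ is $O(h^{-d})=O(n\varepsilon_n^2)$.

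*Step 3: contraction in $L^2(\mu_n)$.* We argue conditionally on $Z$, with constants that do not depend on it. If $\|w-w_0\|_\infty\le\varepsilon_n$, the log-likelihood ratio of $\eta\circ w$ to $\rho_0$ has mean at least $-Cn\varepsilon_n^2$ and variance at most $Cn\varepsilon_n^2$. By (C.11) and the inequalities of Jensen and Chebyshev, there is $L_0$ such that
$$\int\frac{L^{(n)}(\rho)}{L^{(n)}(\rho_0)}\,d\Pi_n(\rho)\ge e^{-L_0n\varepsilon_n^2}$$
with probability tending to one. Fix $\mathcal U_n$ with $L=L_0+1$. By Fubini's theorem, the posterior mass of $\{w\notin\mathcal U_n\}$ vanishes in probability.

Cover $\eta\circ\mathcal U_n$ by $e^{Cn\varepsilon_n^2}$ sup-norm balls of radius $C\varepsilon_n$. For a centre $\rho_1$, put $g:=\rho_1-\rho_0$ and $\delta:=\|g\|_{L^2(\mu_n)}$. Suppose that $\delta\ge M\varepsilon_n$, with $M$ large, and consider the statistic
$$\sum_ig(Z(X_i))-n\mu_n(g\rho_0).$$
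Its mean is zero under $\rho_0$, and at least $3n\delta^2/4$ throughout the ball. Its variance is $O(n\delta^2)$ in both cases, and $g$ is uniformly bounded. By Bernstein's inequality for Poisson integrals, rejecting when it exceeds $n\delta^2/2$ gives error probabilities at most $2e^{-cM^2n\varepsilon_n^2}$.

Take the maximum of these tests, and use the bound on the denominator and Fubini's theorem again. For a large constant $M'$, the posterior mass of
$$\big\{w\in\mathcal U_n:\|w-w_0\|_{L^2(\mu_n)}\le M'\varepsilon_n\big\}\tag{C.13}$$
then tends to one in probability.

On the set (C.13), we have $|\rho-\rho_0|\lesssim|w-w_0|$. By (C.12), we can write $w-w_0=u_0+u_1+u_2$, where
$$\|u_0\|_\infty\le\varepsilon_n,\qquad\|u_1\|_{B^\alpha_p}\lesssim1,\qquad\|u_2\|_{H^{\alpha-d/2}}\lesssim h^{d/2},$$
and $u_2=0$ if $p=2$. For $p=1$, the spaces $B^\alpha_1$ and $H^{\alpha-d/2}$ have the same index $s=\alpha-d$.

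*Step 4: part (i).* The hypothesis on $\alpha$ says that $s+d/2>1$. We can thus fix $r>2$ with $s+d/r>1$. Lemma C.4(b) gives the oscillation bound in (C.5) for $f=u_1+u_2$. Lemma C.4(a) and Hölder's inequality give
$$\sum_yE_{Q(J,y)}(u_1)\lesssim h^{-d(1-1/p)}h^s=h^{\alpha-d},$$
and, when $p=1$,
$$\sum_yE_{Q(J,y)}(u_2)\lesssim h^{-d/2}h^{d/2}h^{\alpha-d}=h^{\alpha-d}.$$
Proposition C.2 therefore applies to $f$. Since $\mu_n|f|\le(M'+1)\varepsilon_n$, we get $\nu|w-w_0|=O_P(\varepsilon_n)$ uniformly over (C.13).

*Step 5: part (ii).* For $q\le2$, we have $(s+d/q)/(2s+d)\ge1/2$, so $\varepsilon_n=n^{-\kappa_0}$. By (C.2), with probability tending to one and uniformly over (C.13),
$$\|w-w_0\|_{L^q}\lesssim\varepsilon_n+\mathcal E_n(u_1)+\mathcal E_n(u_2).$$

By (C.3), $\mathcal E_n(u_1)=O_P(n^{-\kappa_1}\lambda_n)$. Here $\lambda_n\ne1$ only if $p=2$, $q=1$ and $\alpha=1+d/2$. In that case $\kappa_1=1/2>\kappa_0$, and the term is $o_P(\varepsilon_n)$.

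For $p=1$, applying (C.3) to $H^{\alpha-d/2}$ gives
$$\mathcal E_n(u_2)=O_P\Big(h^{d/2}\log n\,\big[n^{-(\alpha-d/2)/(d+2)}+n^{-(s+d/q)/(2d+2)}\big]\Big).$$
Since $\alpha>d\ge1$, we have $d+2<2\alpha+d$, so the first term is $o(h^{d/2}h^{\alpha-d/2})=o(\varepsilon_n)$. The second is $o(n^{-\kappa_1})$. Hence $\|\rho-\rho_0\|_{L^q}=O_P(n^{-\kappa})$ uniformly over (C.13), which concludes the proof. ∎
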